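\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\WG}{\mathsf{W2SG}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}

\title{The Weak-to-Strong Phase Diagram of Ridgeless Regression\\ at Every Spectral Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum-norm student fitted to $m$ labels produced by a minimum-norm teacher can be more accurate than that teacher. Zeinalpour and Najafi described the values of $m$ that give this weak-to-strong generalization (W2SG) when the covariance eigenvalues are $i^{-\alpha}$ with $1<\alpha\le1+\sqrt2$. Their phase diagram concerns a deterministic equivalent of the gain, whose validity is assumed when $m$ is small compared with the dimension $p$. We determine the phase diagram of the expected gain itself. It covers every exponent $\alpha>1$, every regularly varying spectrum, and all $1\le m<p$ simultaneously. For $\alpha>1+\sqrt2$ a new phase appears: if the teacher has $n$ samples, a large student can improve on it only when $p/n$ exceeds an explicit ratio $\phi_c(\alpha)\in(1,2)$. For fixed $m$ we find the exact limiting gain and show that it differs from the deterministic equivalent. At $\alpha=2$ the difference doubles the critical teacher risk, from $\pi^2/4$ to $\pi^2/2$. Below that risk the transition occurs on a third scale, $m\asymp\sqrt n$, and we find its constant.
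\end{abstract}

\tableofcontents

\section{Introduction}

A model trained on the outputs of an imperfect supervisor is sometimes better than the supervisor. Burns et al.\ \cite{burns} observed this in language models and named it weak-to-strong generalization (W2SG). Most explanations give the student an advantage, such as better features, a ridge penalty or a stopping rule.

Zeinalpour and Najafi \cite{ZN} study a model in which it has none. The teacher is the minimum-norm interpolator of $n$ noisy observations in dimension $p$. The student is the minimum-norm interpolator of the teacher's predictions at $m$ new inputs. For covariance eigenvalues $i^{-\alpha}$, their phase diagram \cite[Theorem~4.4]{ZN} states that every proportional sample size $m\asymp p$ gives improvement if $1<\alpha\le2$, and that there is one proportional threshold if $2<\alpha\le1+\sqrt2$. It also treats fixed $m$ at small noise.

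That theorem leaves three questions. The first is what happens for $\alpha>1+\sqrt2$, which \cite{ZN} resolves only in part. The second is whether the picture holds for other graded spectra, as conjectured there. The third is whether it describes the actual learner. The theorem gives the sign of a deterministic equivalent, and outside the proportional regime the link with the gain is an explicit assumption.

We answer these questions. The actual gain follows the deterministic equivalent to first order as $m\to\infty$. It departs from it at order $1/m$, and this departure determines the transition at $\alpha=2$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A phase diagram for the expected gain at every exponent.} Theorem~\ref{thm:main} holds for all $\alpha>1$ and $p/n\to\phi\in(1,\infty]$, uniformly from $m=1$ to $m=p-1$. For $\alpha>1+\sqrt2$ and $\phi<\phi_c(\alpha)$, every sufficiently large $m<p$ gives a student worse than its teacher, whatever the noise level.
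\item \textbf{Spectra other than pure power laws.} The theorem holds for every regularly varying spectrum, which proves the conjecture of \cite{ZN} for this class. For spectra whose decay is only confined between two power laws, the number of improving intervals can be unbounded (Proposition~\ref{prop:many}).
\item \textbf{The exact fixed-sample limit.} We identify the limit of the gain for fixed $m$ and show that the formula assumed in \cite{ZN} is not exact. We locate the small-noise transition to within $o(1)$ samples (Theorem~\ref{thm:fixed}).
\item \textbf{A square-root scale at the critical exponent.} For $\alpha=2+\delta/\sqrt n$, the sign of the gain at large $m$ is that of an explicit quadratic in $m/\sqrt n$ (Theorem~\ref{thm:critical}). This gives the transition at $\alpha=2$ and the point at which the improving region splits in two.
\end{itemize}

\section{Related Work}

\paragraph{Students with an advantage.}
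W2SG has been derived from early stopping \cite{medvedev,oliveira} and from the choice of regularization and width \cite{moniri,wu-rf}. Dang, Patil and Rinaldo \cite{dang} obtain improvement by mixing the predictions of a ridge teacher and its student. In our model the two stages use the same ridgeless rule, and only $m$ is free.

\paragraph{Two-stage ridgeless regression.}
Ildiz et al.\ \cite{ildiz} characterize the risk of this pipeline for proportional sample sizes. Wu, Yang and Sun \cite{wys} do the same for several rounds of self-training. Their risk approximations assume a bounded condition number, which power laws violate. The closest work is \cite{ZN}. The model and the proportional limit function $\Psi$ below come from that paper. It determines the sign of $\Psi$ for finite $\phi$ when $\alpha\le1+\sqrt2$, and for larger $\alpha$ provided a certain integral $L$ is positive. We reuse its idea of writing the square of the fixed-point map as a Stieltjes transform.

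\paragraph{Risk formulas for one stage.}
The limiting noise variance $\alpha-1$ of a power-law interpolator appears in Mallinar et al.\ \cite{mallinar}. Cheng and Montanari \cite{cheng} prove multiplicative risk approximations beyond proportional asymptotics, and Derezi\'nski et al.\ \cite{derezinski} approximate expected random projections. We need estimates in expectation for each coordinate, so we prove them directly with established methods. These are the removal of one eigendirection \cite{bartlett}, the splitting of the spectrum into a head and a tail \cite{HMT}, and Gaussian integration by parts with the Poincar\'e inequality \cite{pastur}. Our $1/m$ term is of the same kind as the mean correction of Bai and Silverstein \cite{BS} for real sample covariance matrices.

\paragraph{What is new here.}
The new results concern the sign of the two-stage gain. They are the boundary $\phi_c$ and the phase below it, the passage to the actual gain at all scales of $m$ and to regularly varying spectra, the corrected fixed-sample thresholds, and the critical window.

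\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $X^\dagger$ for the pseudoinverse, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants. An interval of sample sizes means the integers in it.

\paragraph{Two-stage learning.}
Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$. By rotation, taking $\Sigma$ diagonal loses nothing. The designs $X\in\mathbb R^{n\times p}$ and $\widetilde X\in\mathbb R^{m\times p}$ have independent $\mathcal N(0,\Sigma)$ rows. The target satisfies $\E\beta^\star=0$ and $\E\beta^\star\beta^{\star\top}=I_p$, and the noise is $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. These four objects are independent. The teacher and student are
\[
\widehat\beta_T=X^\dagger(X\beta^\star+\varepsilon),\qquad
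\widehat\beta_S=\widetilde X^\dagger\widetilde X\widehat\beta_T .
\]

\paragraph{The W2SG gain.}
We study
\[
\WG(m):=\E\|\widehat\beta_T-\beta^\star\|_\Sigma^2-\E\|\widehat\beta_S-\beta^\star\|_\Sigma^2 .
\]
It vanishes for $m\ge p$. The \emph{improving region} is the set of $m\ge1$ with $\WG(m)>0$.

\section{Ridgeless Regression at Every Exponent}

\subsection{An Exact Decomposition of the Gain}\label{sec:exact}

Consider one design $G\Sigma^{1/2}$ with $k<p$ rows, where $G=[g_1,\dots,g_p]$ has independent $\mathcal N(0,I_k)$ columns. Let $Q$ be the orthogonal projector onto its kernel, and put $A=G\Sigma G^\top$ and $H=\Sigma G^\top A^{-1}$. Define
\begin{gather*}
q_i=\E Q_{ii},\qquad b_i=\E(Q\Sigma Q)_{ii},\qquad
w_i=\E(HH^\top)_{ii},\qquad r_i=2q_i-b_i/\lambda_i,\\
\cV_{k,p}=\sum_i w_i=\E\|H\|_F^2,\qquad
\cB_{k,p}=\sum_i b_i=\sum_i\lambda_iq_i .
\end{gather*}
A superscript $(k)$ indicates the sample size when needed. The teacher's risk is $\cB_{n,p}+\sigma^2\cV_{n,p}$.

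\begin{lemma}[Noise removed and signal lost]\label{lem:exact}
For $n\le p-2$ and $1\le m<p$,
\begin{equation}\label{eq:exact}
\WG(m)=\sigma^2\sum_{i=1}^p w_i^{(n)}r_i^{(m)}-\cS(m),\qquad
\cS(m):=\sum_{i=1}^p\bigl(1-q_i^{(n)}\bigr)b_i^{(m)}\in[0,\cB_{m,p}].
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ belong to the student's design, so that $\widehat\beta_S=\widehat\beta_T-Q\widehat\beta_T$. The gain is the expectation of
$2(\widehat\beta_T-\beta^\star)^\top\Sigma Q\widehat\beta_T-\widehat\beta_T^\top Q\Sigma Q\widehat\beta_T$.
Changing the signs of columns shows that $\E Q$ and $\E Q\Sigma Q$ are diagonal. The teacher is independent of $Q$ and satisfies
\[
\E\widehat\beta_{T,i}\beta_i^\star=1-q_i^{(n)},\qquad
\E\widehat\beta_{T,i}^2=1-q_i^{(n)}+\sigma^2w_i^{(n)}/\lambda_i .
\]
Substitution gives \eqref{eq:exact}.
\end{proof}

Thus $\sigma^2w_i^{(n)}$ is the teacher's noise in direction $i$, and $r_i^{(m)}$ is the fraction of it that the student removes. This fraction can be negative.

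\subsection{Regularly Varying Covariance and Two Limit Functions}

\begin{assumption}[Spectrum and scaling]\label{ass}
For some $\alpha>1$ and every $x>0$, $\lambda_{\lceil xk\rceil}/\lambda_k\to x^{-\alpha}$ as $k\to\infty$. The noise level $\sigma^2>0$ is fixed, $n\to\infty$, and $p/n\to\phi\in(1,\infty]$.
\end{assumption}

For $0<\rho<\phi$, let $\bar a_\rho(x)=(1+s_\rho x^\alpha)^{-1}$, where $s_\rho>0$ is determined by $\int_0^\phi\bar a_\rho=\rho$. Let $\bar u_\rho=1-\bar a_\rho$ and
\[
\gamma_T=\int_0^\phi\bar a_1^2\,dx,\qquad V=\frac{\sigma^2\gamma_T}{1-\gamma_T},\qquad
\Psi(\rho)=\frac{\sigma^2}{1-\gamma_T}\int_0^\phi\bar a_1^2
\Bigl(2\bar u_\rho-\frac{\rho\,\bar u_\rho^2}{\int_0^\phi\bar a_\rho\bar u_\rho}\Bigr)dx .
\]
We will see that $V$ is the limiting risk of the teacher, and that $\Psi(\rho)$ is the limiting gain when $m/n\to\rho$.

For fixed $m$, take independent $g_i\sim\mathcal N(0,I_m)$ and set $A_{[j]}=\sum_{i\ge1}\lambda_i^jg_ig_i^\top$. Define
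\begin{equation}\label{eq:Gm}
\cV_m=\E\Tr\bigl(A_{[1]}^{-2}A_{[2]}\bigr),\qquad
\cB_m=\sum_{i\ge1}\lambda_i-\E\Tr\bigl(A_{[1]}^{-1}A_{[2]}\bigr),\qquad
\cG_m=V(1-\cV_m)-\cB_m .
\end{equation}

Finally we define the critical aspect ratio. For finite $\phi$, let $s_T=s_1\phi^\alpha$, so that $\int_0^1(1+s_Tx^\alpha)^{-1}dx=1/\phi$. Put $\phi_c(\alpha)=1$ if $\alpha\le1+\sqrt2$. If $\alpha>1+\sqrt2$, let $\phi_c(\alpha)$ be the solution $\phi>1$ of
\begin{equation}\label{eq:phic}
(2s_T+\alpha+1)\Bigl(1-\frac{\phi}{1+s_T}\Bigr)=\alpha(\alpha+1)(\phi-1).
\end{equation}
Lemma~\ref{lem:phic} shows that this solution exists, is unique, and lies in $(1,2)$.

\subsection{Asymptotic W2SG Phase Diagram}

\begin{theorem}[W2SG phase diagram]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Then $\WG(m)\to\cG_m$ for each fixed $m$, and $\cG_m\to(2-\alpha)V$ as $m\to\infty$. If $m/n\to\rho\in(0,\phi)$, then $\WG(m)\to\Psi(\rho)$.

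For $\alpha\ne2$, let $M$ be any integer such that $(2-\alpha)\cG_m>0$ for all $m\ge M$. For every $\epsilon>0$ and all sufficiently large $n$, the following hold.
\begin{itemize}
\item[\textnormal{(a)}] If $1<\alpha<2$, then $\WG>0$ on $[M,p)$. If $\alpha=2$, then $\WG>0$ on $[\epsilon n,p)$.
\item[\textnormal{(b)}] If $\alpha>2$ and $\phi>\phi_c(\alpha)$, then $\Psi$ has exactly one zero $\rho_c\in(0,\phi)$, which does not depend on $\sigma^2$, and
\[
\WG<0\ \text{ on }[M,(\rho_c-\epsilon)n],\qquad
\WG>0\ \text{ on }[(\rho_c+\epsilon)n,p).
\]
\item[\textnormal{(c)}] If $\alpha>1+\sqrt2$ and $\phi<\phi_c(\alpha)$, then $\WG<0$ on $[M,p)$. If $\phi=\phi_c(\alpha)$, then $\WG<0$ on $[M,(1-\epsilon)p]$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:B}. Part (c) shows that the value $1+\sqrt2$, a technical restriction in \cite{ZN}, is the exact exponent at which the proportional window can disappear. Since $\phi_c<2$, a teacher with $p\ge2n$ can be improved at every exponent.

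\begin{remark}[Equal sample sizes]
For $\phi=\infty$, integration by parts gives $\int\bar a_1^{j+1}=(1-\frac1{j\alpha})\int\bar a_1^j$, and hence $\Psi(1)=V(5-\alpha)/(6\alpha)$. A student with $m=n$ therefore improves on its teacher when $\alpha<5$ and is worse when $\alpha>5$.
\end{remark}

By Potter's bounds \cite[Theorem~1.5.6]{BGT}, Assumption~\ref{ass} implies that for some $c_0\ge1$ and $1<\alpha_-\le\alpha_+$,
\begin{equation}\label{eq:graded}
c_0^{-1}(j/i)^{\alpha_-}\le\lambda_i/\lambda_j\le c_0(j/i)^{\alpha_+}\qquad(i\le j).
\end{equation}
One might expect \eqref{eq:graded} to be enough for a phase diagram of the same shape. It is not.

\begin{proposition}[Many improving intervals]\label{prop:many}
There is a spectrum satisfying \eqref{eq:graded} with $c_0=1$ and $\alpha_\pm=2\pm\frac12$ for which the following holds. If $\sigma^2>0$ and $p/n\to\phi\in(1,\infty]$, then for large $n$ the improving region has at least $c\sqrt{\log n}$ maximal intervals, where $c>0$ is a constant.
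\end{proposition}

\section{Power-Law Covariance: Beyond the Deterministic Equivalent}

In this section $\lambda_i=i^{-\alpha}$. Write $C_\alpha=\int_0^\infty(1+x^\alpha)^{-1}dx=\frac\pi\alpha\csc\frac\pi\alpha$ and $c_\alpha=C_\alpha^\alpha$.

\subsection{Fixed-Sample Thresholds}

The fixed-sample results of \cite{ZN} concern the surrogate
\[
G_m^{\mathrm{DE}}=V\,\frac{1-2\gamma_m}{1-\gamma_m}-m\tau_m,\qquad
\sum_{i\ge1}\frac{\lambda_i}{\lambda_i+\tau_m}=m,\qquad
\gamma_m=\frac1m\sum_{i\ge1}\Bigl(\frac{\lambda_i}{\lambda_i+\tau_m}\Bigr)^2 .
\]
The next theorem compares it with the actual limit $\cG_m$ and gives the thresholds of the latter.

\begin{theorem}[Fixed-sample regime]\label{thm:fixed}\leavevmode
\begin{itemize}
\item[\textnormal{(a)}] For $\alpha>1$, as $m\to\infty$,
\[
\cG_m=G_m^{\mathrm{DE}}-\frac{(\alpha-1)^2V}{2m}+o(1/m).
\]
\item[\textnormal{(b)}] Let $1<\alpha<2$. For all sufficiently small $V>0$ there is a real $m_*$ with $\sgn\cG_m=\sgn(m-m_*)$ for every $m\ge1$, and
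\[
m_*=\Bigl[\frac{c_\alpha}{(2-\alpha)V}\Bigr]^{1/(\alpha-1)}
-\frac{1+2\alpha-\alpha^2}{2(\alpha-1)(2-\alpha)}+o(1)\qquad(V\downarrow0).
\]
\item[\textnormal{(c)}] Let $\alpha\ge2$ and $V_{\mathrm{safe}}=\inf\{\cB_m/(1-\cV_m):\cV_m<1\}$, with $\inf\emptyset=\infty$. Then $V_{\mathrm{safe}}>0$, and $\cG_m\le0$ for all $m$ if and only if $V\le V_{\mathrm{safe}}$.
\end{itemize}
\end{theorem}

The leading term in (b) is the one found in \cite{ZN} for the surrogate. For $\phi<\phi_c(\alpha)$ and $V<V_{\mathrm{safe}}$, Theorems~\ref{thm:main} and~\ref{thm:fixed} show that the improving region is eventually empty.

\subsection{The Critical Exponent}

At $\alpha=2$ the limit $(2-\alpha)V$ vanishes, so the correction in Theorem~\ref{thm:fixed}(a) enters at leading order.

\begin{theorem}[Critical window]\label{thm:critical}
Fix $\delta\in\mathbb R$ and $\sigma^2>0$. Let $\lambda_i=i^{-2-\delta/\sqrt n}$ and $p/n\to\phi\in(1,\infty]$. With $\gamma_T$ and $V$ evaluated at $\alpha=2$, define
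\[
\kappa=\frac1{\gamma_T}-\frac8{\pi^2\phi}>0,\qquad
\Pi(x)=\kappa x^2-\delta x+\frac12-\frac{\pi^2}{4V}.
\]
If $m\to\infty$ and $m/n\to0$, then
\begin{equation}\label{eq:window}
\frac mV\,\WG(m)=\Pi(m/\sqrt n)+o(1+m^2/n).
\end{equation}
Moreover, for every $\epsilon>0$ there is $M$ such that, for all large $n$, the gain $\WG(m)$ has the sign of $\Pi(m/\sqrt n)$ whenever $M\le m<p$ and $m/\sqrt n$ is at distance at least $\epsilon$ from the real zeros of $\Pi$.
\end{theorem}

Take $\delta=0$. If $V>\pi^2/2$, every $m\in[M,p)$ gives improvement. If $V<\pi^2/2$, the gain changes from negative to positive at
\[
m\sim\sqrt{\frac{\pi^2-2V}{4\kappa V}\;n}.
\]
The surrogate has critical value $\pi^2/4$ \cite[Appendix~A]{ZN}, so it has the wrong sign at all large fixed $m$ when $\pi^2/4<V<\pi^2/2$. It is also stated in \cite[Remark~4.5]{ZN} that no transition occurs for $1\ll m\ll p$. For finite $\phi$ and $\alpha\ne2$, Theorem~\ref{thm:main} confirms this. The display above shows that it fails at $\alpha=2$.

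\begin{remark}[Where the improving region splits]
Let $V>\pi^2/2$ and $\delta_c=\sqrt{\kappa(2-\pi^2/V)}$. For $\delta<\delta_c$, the whole interval $[M,p)$ gives improvement. For $\delta>\delta_c$, a gap opens between $m\sim x_-\sqrt n$ and $m\sim x_+\sqrt n$, where $x_\pm=(\delta\pm\sqrt{\delta^2-\delta_c^2})/(2\kappa)$.
\end{remark}

\section{Conclusion}

We determined when a ridgeless student improves on a ridgeless teacher in expected risk, for every regularly varying spectrum with $\alpha>1$. The last transition occurs at bounded $m$ for $\alpha<2$. For $\alpha>2$ it occurs at $m\asymp n$ if $\phi>\phi_c(\alpha)$, and large students do not improve on the teacher if $\phi<\phi_c(\alpha)$. For $\lambda_i=i^{-2}$ and $V<\pi^2/2$ it occurs at $m\asymp\sqrt n$.

Some questions remain. We do not determine the sign for $m=p-o(p)$ when $\phi=\phi_c$, or for $1\ll m\ll\sqrt n$ when $\alpha=2$ and $V=\pi^2/2$. Formula \eqref{eq:Gm} is exact at every noise level, but we do not bound the number of its sign changes at moderate noise, and we have no closed form for $V_{\mathrm{safe}}$. The constant $\pi^2/2$ is proved only for Gaussian covariates. We have not considered the random-feature model of \cite{ZN}.

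\begin{thebibliography}{99}\small
\bibitem{BS} Z.~D. Bai and J.~W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 2004.
\bibitem{bartlett} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS} 117, 2020.
\bibitem{BGT} N.~Bingham, C.~Goldie and J.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{burns} C.~Burns et al. Weak-to-strong generalization: eliciting strong capabilities with weak supervision. ICML, 2024.
\bibitem{cheng} C.~Cheng and A.~Montanari. Dimension free ridge regression. arXiv:2210.08571.
\bibitem{dang} H.~Dang, P.~Patil and A.~Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.
\bibitem{derezinski} M.~Derezi\'nski, F.~Liang, Z.~Liao and M.~Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.
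\bibitem{HMT} N.~Halko, P.-G. Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review} 53:217--288, 2011.
\bibitem{ildiz} M.~E. Ildiz, H.~A. Gozeten, E.~O. Taga, M.~Mondelli and S.~Oymak. High-dimensional analysis of knowledge distillation: weak-to-strong generalization and scaling laws. arXiv:2410.18837.
\bibitem{mallinar} N.~Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. NeurIPS, 2022.
\bibitem{medvedev} M.~Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
\bibitem{moniri} B.~Moniri and H.~Hassani. On the mechanisms of weak-to-strong generalization: a theoretical perspective. 2025.
\bibitem{oliveira} D.~Oliveira and E.~Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
\bibitem{pastur} L.~Pastur and M.~Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. AMS, 2011.
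\bibitem{wu-rf} D.~Wu, L.~Chen, T.~Misiakiewicz and M.~Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
\bibitem{wys} M.~Wu, A.~Y. Yang and Q.~Sun. Why self-training helps and hurts: denoising vs.\ signal forgetting. arXiv:2602.14029.
\bibitem{ZN} M.~Zeinalpour and A.~Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.
\end{thebibliography}

\appendix

\section{Single-Stage Minimum-Norm Interpolation Theory}\label{app:A}

This appendix estimates the quantities of Section~\ref{sec:exact} for one design with $k$ rows. The spectrum is only assumed to satisfy \eqref{eq:graded}. Constants may depend on $c_0$, $\alpha_\pm$ and the margin $\epsilon_0$ introduced below.

\subsection{Conventions and Gaussian Estimates}

For a deterministic $x>0$, write $\xi=O_*(x)$ if for every $r\ge1$ there are $C_r,k_r$ such that $\|\xi\|_{L^r}\le C_rx$ for $k\ge k_r$, uniformly in all other indices and parameters. Such bounds can be multiplied by H\"older's inequality and summed over coordinates by Minkowski's inequality.

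Let $\Gamma$ be an $a\times b$ standard Gaussian matrix, $g$ a standard Gaussian vector, and $B$ a fixed matrix. We use three standard facts; for the first two see \cite[Propositions~10.1, 10.3 and 10.4]{HMT}.
\begin{itemize}
\item[(F1)] If $2\le a\le b-4$ and $x\ge1$, then $\mathbb P\bigl(\|\Gamma^\dagger\|\ge\frac{\mathrm e\sqrt b}{b-a+1}x\bigr)\le x^{-(b-a+1)}$. Hence $\|\Gamma^\dagger\|=O_*(k^{-1/2})$ if $b\asymp k$ and $a/b$ is bounded by a constant below one. Adding a row covers $a=1$.
\item[(F2)] $\mathbb P\bigl(\|\Gamma B\|\ge\|B\|_F+(\sqrt a+x)\|B\|\bigr)\le \mathrm e^{-x^2/2}$ for $x\ge0$.
\item[(F3)] $\|g^\top Bg-\Tr B\|_{L^r}\le C_r\|B\|_F$.
\end{itemize}

Let $\Lambda=\diag(1/\mu_1,\dots,1/\mu_p)$ be a positive diagonal covariance. Define $A,H,Q$ with $\Lambda$ in place of $\Sigma$, and put
\[
K=\Lambda^{1/2}Q\Lambda^{1/2}=\Lambda-HG\Lambda,\qquad Z=\Tr A^{-1}.
\]
Note that $GH=I_k$ and $H^\top\Lambda^{-1}H=A^{-1}$. A subscript $-i$ means that coordinate $i$ is deleted. Set
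\[
\xi_i=g_i^\top A_{-i}^{-1}g_i,\qquad \zeta_i=g_i^\top A_{-i}^{-2}g_i,\qquad \eta_i=\|H_{-i}g_i\|^2 .
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
K_{ii}=\frac1{\mu_i+\xi_i},\qquad Q_{ii}=\mu_iK_{ii},\qquad
A^{-1}=A_{-i}^{-1}-K_{ii}A_{-i}^{-1}g_ig_i^\top A_{-i}^{-1}.
\end{equation}
In particular $A^{-1}g_i=Q_{ii}A_{-i}^{-1}g_i$. Row $i$ of $H$ is therefore $K_{ii}g_i^\top A_{-i}^{-1}$, and the other rows form the matrix $H_{-i}(I-K_{ii}g_ig_i^\top A_{-i}^{-1})$. Also $Q_{ji}=-(\mu_i\mu_j)^{-1/2}g_j^\top A^{-1}g_i$ for $j\ne i$. It follows that
\begin{gather}
(HH^\top)_{ii}=K_{ii}^2\zeta_i,\qquad \mu_i(Q\Lambda Q)_{ii}=Q_{ii}^2(1+\eta_i),\label{eq:diag}\\
\|H\|_F^2-\|H_{-i}\|_F^2=K_{ii}^2\zeta_i(1+\eta_i)-2K_{ii}\,g_i^\top A_{-i}^{-1}H_{-i}^\top H_{-i}g_i .\label{eq:Hdiff}
\end{gather}

\subsection{Growing Sample Size}

Fix $\epsilon_0\in(0,1)$ and assume $p\ge(1+\epsilon_0)k$. In this subsection
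\[
\mu_i=\lambda_k/\lambda_i+t,\qquad 0\le t\le1 .
\]
At $t=0$ we have $\Lambda=\Sigma/\lambda_k$, which leaves $H$ and $Q$ unchanged. The parameter $t$ will let us write the variance as a derivative. We keep the notation $w_i=\E(HH^\top)_{ii}$ and $\cV=\E\|H\|_F^2$ for all $t$.

Let $\omega_i=\min\{1,\lambda_i/\lambda_k\}$. By \eqref{eq:graded}, $\mu_i\le C$ for $i\le2k$, $\mu_i\ge c$ for $i\ge k/2$, and
\begin{equation}\label{eq:tail}
\sum_i\omega_i\le Ck,\qquad \sum_{i>xk}\omega_i\le Cx^{1-\alpha_-}k\quad(x\ge1).
\end{equation}
Let $z>0$ solve $\sum_iz/(z+\mu_i)=k$, and define
\[
a_i=\frac z{z+\mu_i},\quad u_i=1-a_i,\quad D=\sum_ia_iu_i,\quad
\nu=\frac1D\sum_ia_i^2=\frac kD-1,\quad \chi=\frac1{D^2}\sum_ia_i^2u_i .
\]
The equation for $z$ gives $(1+\epsilon_0)kz/(z+C)\le k\le k/2+Ckz$. Hence
\[
z\asymp1,\qquad a_i\asymp\omega_i,\qquad D\asymp k,\qquad \nu\asymp1,\qquad \chi=O(1/k),
\]
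where the lower bound on $D$ uses the indices $k/2\le i\le k$.

\begin{lemma}[Norm bounds]\label{lem:norm}
We have $\|A^{-1}\|=O_*(1/k)$, $\|H\|=O_*(k^{-1/2})$ and $K_{ii}=O_*(a_i)$. The first two bounds also hold for $A_{-i}$ and $H_{-i}$.
\end{lemma}

\begin{proof}
We have $A\succeq A_{-i}\succeq c\sum_{j\le(1+\epsilon_0)k,\,j\ne i}g_jg_j^\top$, so (F1) gives the first bound.

Split the coordinates into those with $j\le k/2$ and the rest, and write $G=[G_1,G_2]$ and $v=(v_1,v_2)$. Every $v$ satisfies $v_1=G_1^\dagger(Gv-G_2v_2)$ and $\|v_2\|\le C\|\Lambda^{-1/2}v\|$. By (F1) and (F2), $\|G_1^\dagger\|=O_*(k^{-1/2})$ and $\|G_2\Lambda_2^{1/2}\|=O_*(k^{1/2})$. Thus there is $T=O_*(1)$ with
\[
\|v\|\le T\bigl(k^{-1/2}\|Gv\|+\|\Lambda^{-1/2}v\|\bigr)\quad\text{for all }v .
\]
Taking $v=Hy$ bounds $\|H\|$, since $Gv=y$ and $\|\Lambda^{-1/2}v\|^2=y^\top A^{-1}y$. The same argument applies with a coordinate deleted. Taking $v=\Lambda^{1/2}Qy$, for which $Gv=0$, gives $\|K\|\le T^2$. Finally $K_{ii}\le\min\{\|K\|,1/\mu_i\}=O_*(\omega_i)$.
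\end{proof}

\begin{lemma}[First-order estimates]\label{lem:first}
Uniformly in $i$, $p$ and $t$,
\begin{gather*}
K_{ii}=\frac{a_i}z\bigl(1+O_*(k^{-1/2})\bigr),\qquad
Q_{ii}=u_i\bigl(1+O_*(a_ik^{-1/2})\bigr),\\
w_i=\frac{a_i^2}D\bigl(1+O(k^{-1/2})\bigr),\qquad \cV=\nu+O(k^{-1/2}).
\end{gather*}
At $t=0$ we also have $\cB_{k,p}=O(k\lambda_k)$, $b_i=O(\lambda_iu_i^2)$, and
\begin{equation}\label{eq:r}
r_i=2u_i-(1+\cV_{k,p})u_i^2+O(a_ik^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=\Tr A^{-2}$. Lemma~\ref{lem:norm} gives $Z=O_*(1)$ and $Y=O_*(1/k)$. By interlacing, $0\le\Tr A_{-i}^{-j}-\Tr A^{-j}\le\|A_{-i}^{-1}\|^j$ for $j=1,2$. Applying (F3) conditionally on $A_{-i}$, we get
\[
\xi_i=Z+O_*(k^{-1/2}),\qquad \zeta_i=Y+O_*(k^{-3/2}).
\]
By \eqref{eq:SM}, $u_i-Q_{ii}=u_iK_{ii}(\xi_i-z)$. Both $u_i$ and $Q_{ii}$ sum to $p-k$, so
\[
(Z-z)\sum_iu_iK_{ii}=-\sum_iu_iK_{ii}(\xi_i-Z)=O_*(k^{1/2}).
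\]
The inequality between arithmetic and harmonic means gives
\[
\Bigl(\sum_iu_iK_{ii}\Bigr)^{-1}\le Ck^{-2}\sum_{k/2\le i\le k}\frac{\mu_i+\xi_i}{u_i}=O_*(1/k).
\]
Thus $Z$ and $\xi_i$ both equal $z+O_*(k^{-1/2})$. The claims for $K_{ii}$ and $Q_{ii}$ now follow from
$(\mu_i+z)K_{ii}=1+K_{ii}(z-\xi_i)=1+O_*(a_ik^{-1/2})$.

Next, by \eqref{eq:diag},
\[
Z=\Tr(H^\top\Lambda^{-1}H)=\sum_iQ_{ii}K_{ii}\zeta_i=YD/z+O_*(k^{-1/2}).
\]
Hence $\zeta_i=(z^2/D)(1+O_*(k^{-1/2}))$. Substituting in \eqref{eq:diag} gives $w_i$, and summing gives $\cV$. At $t=0$, $\cB_{k,p}=\lambda_k\E\Tr K=O(k\lambda_k)$.

Finally, $\eta_i=O_*(1)$, and the right side of \eqref{eq:Hdiff} is $O_*(a_i/k)$ by Lemma~\ref{lem:norm}. Therefore $\E\eta_i=\E\|H_{-i}\|_F^2=\cV+O(a_i/k)$. By \eqref{eq:diag},
\[
b_i/\lambda_i=\E\,Q_{ii}^2(1+\eta_i)=u_i^2\bigl(1+\cV+O(a_ik^{-1/2})\bigr).
\]
This gives the remaining claims.
\end{proof}

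The main term of \eqref{eq:r} contains the exact variance, and the error carries the factor $a_i$. For this reason only the scalars $\cV_{k,p}$ and $\cB_{k,p}$ need to be expanded further. Let
\begin{gather*}
S_j=\frac1k\sum_ia_i^j,\qquad E_j=j\bigl(\nu S_j-(1+\nu)S_{j+1}\bigr),\\
\Xi=\frac{\nu(S_2-S_3)+E_2-E_3}{(1-S_2)^2}+\frac{2(S_2-S_3)E_2}{(1-S_2)^3}.
\end{gather*}

\begin{lemma}[Second-order estimates]\label{lem:second}
At $t=0$,
\[
\cV_{k,p}=\nu+\frac{\Xi}k+O(k^{-9/8}),\qquad
\cB_{k,p}=\frac{k\lambda_k}z\Bigl(1+\frac\nu k-\chi+O(k^{-3/2})\Bigr).
\]
\end{lemma}

\begin{proof}
Write $h(t)=\E Z$. We expand $h$ and then show that the expansion can be differentiated.

\medskip\noindent\textbf{Step 1: Two exact identities.}
Condition on $A_{-i}$ and let $\Phi(g)=A_{-i}^{-1}g/(\mu_i+g^\top A_{-i}^{-1}g)$. This map is smooth with bounded derivative, and $1-Q_{ii}=g_i^\top\Phi(g_i)$. Since $\Tr A_{-i}^{-1}=Z+K_{ii}\zeta_i$,
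\[
\operatorname{div}\Phi(g_i)=K_{ii}\Tr A_{-i}^{-1}-2K_{ii}^2\zeta_i=ZK_{ii}-K_{ii}^2\zeta_i .
\]
Gaussian integration by parts gives $1-\E Q_{ii}=\E[ZK_{ii}]-w_i$. Using $a_i\mu_i=u_iz$, we also get
\[
u_i-\E Q_{ii}=u_i\bigl(1-\E Q_{ii}-z\E K_{ii}\bigr)=u_i\bigl(\E[(Z-z)K_{ii}]-w_i\bigr).
\]
Sum both identities over $i$. With $U=\diag(u_i)$,
\begin{equation}\label{eq:loop}
\E[Z\Tr K]=k+\cV,\qquad \E[(Z-z)\Tr(UK)]=\sum_iu_iw_i .
\end{equation}

\medskip\noindent\textbf{Step 2: The expansion of $h$.}
For $x>0$, the gradient of $\Tr(A+xI)^{-1}$ in $G$ is $-2(A+xI)^{-2}AH^\top$. Its Frobenius norm is at most $2\|A^{-1}\|\|H\|_F=O_*(1/k)$. The Gaussian Poincar\'e inequality, followed by $x\downarrow0$, gives $\operatorname{Var}Z=O(k^{-2})$.

By Lemma~\ref{lem:first}, $\Tr K=k/z+O_*(k^{1/2})$ and $\Tr(UK)=D/z+O_*(k^{1/2})$. Each of these traces therefore has covariance $O(k^{-1/2})$ with $Z$. Also $\sum_iu_iw_i=D\chi+O(k^{-1/2})$. The second identity in \eqref{eq:loop} now gives
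\begin{equation}\label{eq:h}
h=z+z\chi+O(k^{-3/2})\quad\text{uniformly for }t\in[0,1].
\end{equation}
The first gives $h\,\E\Tr K=k+\nu+O(k^{-1/2})$, which proves the formula for $\cB_{k,p}$.

\medskip\noindent\textbf{Step 3: Differentiation.}
Denote derivatives in $t$ by dots. From $\dot\Lambda=-\Lambda^2$ we obtain in turn
\[
\tfrac d{dt}A^{-1}=H^\top H,\qquad \dot H=-KH,\qquad \dot K=-K^2 .
\]
By induction, $Z^{(j)}=(-1)^{j-1}j!\,\Tr(H^\top K^{j-1}H)$ for $j\ge1$. This is $O_*(1)$ by the bounds on $\|H\|$ and $\|K\|$ in the proof of Lemma~\ref{lem:norm}. By Fubini's theorem, $h\in C^4[0,1]$, $h^{(4)}=O(1)$ and $\dot h=\cV$.

On the deterministic side, $z\dot a_i=\dot z\,a_iu_i-a_i^2$. Summing over $i$ gives $\dot z=\nu$, and then $z\dot S_j=E_j$. Since $\nu=S_2/(1-S_2)$ and $k\chi=(S_2-S_3)/(1-S_2)^2$, we get $\frac d{dt}(z\chi)=\Xi/k$. Moreover, each derivative of $z$ and of $k\chi$ is a fixed polynomial in $1/z$, $1/(1-S_2)$ and finitely many $S_j$, so it is bounded.

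Hence $f=h-z-z\chi$ satisfies $f^{(4)}=O(1)$, and $f=O(k^{-3/2})$ by \eqref{eq:h}. Taylor's formula gives
\[
6x\dot f(0)=-11f(0)+18f(x)-9f(2x)+2f(3x)+O(x^4).
\]
Taking $x=k^{-3/8}$ yields $\dot f(0)=O(k^{-9/8})$, which is the formula for $\cV_{k,p}$.
\end{proof}

\begin{lemma}[Power-law expansions]\label{lem:power}
Let $\lambda_i=i^{-\alpha}$, with $\alpha$ in a compact subset of $(1,\infty)$. Let $t=0$, $k\to\infty$, $k/p\to0$ and $\varpi=(k/p)^{\alpha-1}$. Then, uniformly in $\alpha$,
\begin{gather*}
\nu=\alpha-1-\frac\alpha{2k}+\frac{\alpha\varpi}{c_\alpha}+o\Bigl(\frac1k+\varpi\Bigr),\qquad
\cV_{k,p}=\nu+\frac{(\alpha-1)^2}{2k}+o(1/k),\\
\cB_{k,p}=c_\alpha k^{1-\alpha}\Bigl(1-\frac1{2k}+o(1/k)+O(\varpi)\Bigr).
\end{gather*}
\end{lemma}

\begin{proof}
Put $N=kz^{1/\alpha}\asymp k$ and $f(x)=(1+(x/N)^\alpha)^{-1}$, so that $a_i=f(i)$. Let $J_j=\int_0^pf^j$. The derivative of $f^j$ has total variation $O(1/N)$, and $f(p)\to0$. The trapezoidal rule and integration by parts give
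\[
kS_j=J_j-\tfrac12+o(1),\qquad
J_{j+1}=\Bigl(1-\frac1{j\alpha}\Bigr)J_j+\frac{pf(p)^j}{j\alpha}.
\]
Since $S_1=1$ and $J_1=C_\alpha N-O(k\varpi)$, we have $C_\alpha N=k+\frac12+o(1)+O(k\varpi)$. Therefore $pf(p)\sim k\varpi/c_\alpha$, and
\[
\frac{\lambda_k}z=N^{-\alpha}=c_\alpha k^{-\alpha}\Bigl(1-\frac\alpha{2k}+o(1/k)+O(\varpi)\Bigr),\qquad
D=\frac{k+\frac12-pf(p)}\alpha+o(1).
\]
The second formula gives the expansion of $\nu=k/D-1$.

Next, $S_{j+1}=(1-\frac1{j\alpha})S_j+o(1)$, so $E_j=(1-j)S_j+o(1)$ and $E_2-E_3=S_2^2+o(1)$. Consequently
\[
k\chi=\frac{\alpha-1}2+o(1),\qquad
\Xi=\frac{(\alpha-1)^2}2+(\alpha-1)^2-(\alpha-1)^2+o(1).
\]
Lemma~\ref{lem:second} gives the other two expansions.
\end{proof}

\subsection{Nearly Square Designs and Fixed Sample Size}

In this subsection $\Lambda=\Sigma$.

\begin{lemma}[Nearly square designs]\label{lem:square}
Let $1\le d=p-k\le p/4$ and $y_i=p\lambda_i^{-1}/\Tr\Sigma^{-1}$. Then $y_i\asymp\lambda_p/\lambda_i$, and for large $p$,
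\[
q_i=\frac dp\,y_i\bigl(1+O(\sqrt{d/p})\bigr),\qquad
\frac{b_i}{\lambda_i}=\frac dp\,y_i^2\bigl(1+O(\sqrt{d/p})\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:graded}, $\Tr\Sigma^{-1}\asymp p/\lambda_p$, which gives the first claim. The kernel of $G$ has the law of the column span of a $p\times d$ standard Gaussian matrix $W$. The kernel of the design is $\Sigma^{-1/2}\ker G$, so $K$ has the law of $W(W^\top\Sigma^{-1}W)^{-1}W^\top$.

Let $N=W^\top\Sigma^{-1}W/\Tr\Sigma^{-1}$. For a unit vector $v$, $v^\top Nv$ is an average of independent $\chi_1^2$ variables with weights $y_i/p=O(1/p)$. Bernstein's inequality bounds the probability that it deviates from $1$ by more than $x$ by $2\exp(-cp\min\{x,x^2\})$. A union bound over a $\frac14$-net of size $9^d$ gives $\|N-I\|=O_*(\sqrt{d/p})$. The same bound holds for $\|W^\top W/p-I\|$. Applying (F1) to the rows $i\ge p/2$ gives $\|N^{-1}\|=O_*(1)$.

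If $W_i$ denotes row $i$ of $W$, it follows that
\[
K_{ii}=\frac{\|W_i\|^2}{\Tr\Sigma^{-1}}\bigl(1+O_*(\sqrt{d/p})\bigr),\qquad
(K^2)_{ii}=\frac{p\|W_i\|^2}{(\Tr\Sigma^{-1})^2}\bigl(1+O_*(\sqrt{d/p})\bigr).
\]
Here $\|W_i\|^2=O_*(d)$ has mean $d$. Conclude using $q_i=\E K_{ii}/\lambda_i$ and $b_i=\E(K^2)_{ii}/\lambda_i$.
\end{proof}

\begin{lemma}[Fixed sample size]\label{lem:fixed}
Fix $k$ and let $p\to\infty$. Then $\cV_{k,p}\to\cV_k<\infty$ and $\cB_{k,p}\to\cB_k>0$. The ratios $b_i/\lambda_i$ are uniformly bounded, and $r_i\to1-\cV_k$ as $i\to\infty$, uniformly in $p\ge i$.
\end{lemma}

\begin{proof}
Use the same columns $g_i$ for all $p\ge k+3$. Let
\[
T=\frac{\lambda_1}{\lambda_{k+3}}\sum_{i\le k+3}\Tr\Bigl(\sum_{j\le k+3,\,j\ne i}g_jg_j^\top\Bigr)^{-1}.
\]
Each Wishart matrix here has $k+2$ degrees of freedom, so $\E T<\infty$. We have $\|H\|_F^2\le\lambda_1\Tr A^{-1}\le T$, and the same holds with any one coordinate deleted. The series $A_{[1]}$ and $A_{[2]}$ converge almost surely. Dominated convergence gives the limits of $\cV_{k,p}$ and $\cB_{k,p}$. Since $I-Q$ has rank $k$, $\cB_k\ge\sum_{i>k}\lambda_i>0$.

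By \eqref{eq:diag}, $b_i/\lambda_i\le1+\E T$. As $i\to\infty$ with $p\ge i$, dominated convergence gives $\E\eta_i=\E\|H_{-i}\|_F^2\to\cV_k$. Also $\E(1-Q_{ii})\le\lambda_i\E\xi_i\to0$. The $\eta_i$ are uniformly integrable, because $\eta_i\le T\|g_i\|^2$ and this bound has one integrable law for all $i>k+3$. Hence $r_i=\E[2Q_{ii}-Q_{ii}^2(1+\eta_i)]\to1-\cV_k$.
\end{proof}

\section{Two-Stage Phase-Diagram Theory}\label{app:B}

We first find the limit of the gain at every scale of $m$. We then determine the signs of these limits and prove the results of the main text. From now on $t=0$. For finite $\phi$, define as in \cite{ZN}
\[
L=\int_0^1\frac{2x^\alpha-(\alpha+1)x^{2\alpha}}{(1+s_Tx^\alpha)^2}\,dx .
\]

\subsection{The Gain at Every Scale}

\begin{proposition}[Limits of the gain]\label{prop:limits}
Suppose Assumption~\ref{ass} holds and $m=m_n<p$.
\begin{itemize}
\item[\textnormal{(i)}] If $m$ is fixed, then $\WG(m)\to\cG_m$.
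\item[\textnormal{(ii)}] If $m\to\infty$ and $m/n\to0$, then $\WG(m)\to(2-\alpha)V$.
\item[\textnormal{(iii)}] If $m/n\to\rho\in(0,\phi)$, then $\WG(m)\to\Psi(\rho)$.
\item[\textnormal{(iv)}] If $m/n\to\phi<\infty$, then $\frac p{p-m}\WG(m)\to\frac{\sigma^2\phi(\alpha+1)}{1-\gamma_T}L$.
\item[\textnormal{(v)}] If $m/n\to\phi=\infty$, then $\WG(m)>0$ for large $n$.
\end{itemize}
Parts \textnormal{(ii)--(v)} also hold for $\lambda_i=i^{-\alpha_n}$ with $\alpha_n\to\alpha$.
\end{proposition}

\begin{proof}
Suppose $k/n\to\rho\in(0,\phi)$, and write $a_i^{(k)}=(1+s\lambda_n/\lambda_i)^{-1}$ with $s=\lambda_k/(z\lambda_n)\asymp1$. Along a subsequence on which $s$ converges, $a^{(k)}_{\lceil xn\rceil}\to(1+x^\alpha\lim s)^{-1}$. These functions of $x$ are dominated by $C\min\{1,x^{-\alpha_-}\}$, so the equation $\sum_ia_i^{(k)}=k$ forces $\lim s=s_\rho$. Thus $a^{(k)}_{\lceil xn\rceil}\to\bar a_\rho(x)$, and the Riemann sums below converge by dominated convergence. Lemma~\ref{lem:first} now gives
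\begin{equation}\label{eq:teacher}
nw^{(n)}_{\lceil xn\rceil}\to\frac{\bar a_1(x)^2}{1-\gamma_T},\qquad
w_i^{(n)}\asymp\frac{(\omega_i^{(n)})^2}n,\qquad \sigma^2\cV_{n,p}\to V .
\end{equation}
For $\phi=\infty$ we have $\gamma_T=1-1/\alpha$. The same argument therefore shows that $\cV_{k,p}\to\alpha-1$ whenever $k\to\infty$ and $p/k\to\infty$. We also record that $k\lambda_k\to0$, and that
\begin{equation}\label{eq:signal}
0\le\cB_{m,p}-\cS(m)=\sum_iq_i^{(n)}b_i^{(m)}\le\cB_{n,p}\max_i\frac{b_i^{(m)}}{\lambda_i}=O(n\lambda_n).
\end{equation}

\medskip\noindent\textbf{Fixed $m$.}
By \eqref{eq:teacher}, the weights $\sigma^2w_i^{(n)}$ have total mass tending to $V$, and the mass of any fixed finite set of indices tends to zero. Lemma~\ref{lem:fixed} gives $\sigma^2\sum_iw_i^{(n)}r_i^{(m)}\to V(1-\cV_m)$. With \eqref{eq:exact} and \eqref{eq:signal}, this proves (i).

\medskip\noindent\textbf{Sparse $m$.}
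By \eqref{eq:r}, $r_i^{(m)}=1-\cV_{m,p}+O(a_i^{(m)})$. Since $\sum_ia_i^{(m)}=m$,
\begin{equation}\label{eq:sparse}
\WG(m)=\sigma^2\cV_{n,p}(1-\cV_{m,p})+O(m/n)+O(m\lambda_m).
\end{equation}
This proves (ii). The derivation of \eqref{eq:sparse} uses no property of the spectrum other than \eqref{eq:graded}.

\medskip\noindent\textbf{Proportional $m$.}
Here $1+\cV_{m,p}=m/D^{(m)}+o(1)\to\rho/\int_0^\phi\bar a_\rho\bar u_\rho$, and $\cS(m)=O(m\lambda_m)\to0$. Substituting \eqref{eq:r} and \eqref{eq:teacher} in \eqref{eq:exact} proves (iii).

\medskip\noindent\textbf{The range $m\sim p$ with $\phi<\infty$.}
Let $d=p-m$. Lemma~\ref{lem:square} gives $(p/d)r_i^{(m)}=2y_i-y_i^2+o(1)$ uniformly in $i$, and $\cS(m)\le\cB_{m,p}=O(d\lambda_p)=o(d/p)$. The $y_i$ are bounded and $y_{\lceil xp\rceil}\to(\alpha+1)x^\alpha$. With \eqref{eq:teacher}, this proves (iv).

\medskip\noindent\textbf{The range $m\gg n$.}
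By passing to subsequences we may assume that $m/p$ converges. Let $d=p-m$, $v_i=\min\{1,\lambda_m/\lambda_i\}$, $\omega_i=\omega_i^{(n)}$ and $\varrho=\lambda_m/\lambda_n\to0$. Use Lemma~\ref{lem:first} if $\lim m/p<1$, and Lemma~\ref{lem:square} otherwise. In both cases
\[
q_i^{(m)}\asymp\frac dpv_i,\qquad b_i^{(m)}\le C\frac dp\lambda_iv_i^2 .
\]
Also $1-q_i^{(n)}\le C\omega_i$ by Lemma~\ref{lem:first}. Hence
\[
\frac pd\,\WG(m)\ge\frac cn\sum_i\omega_i^2v_i-\frac Cn\sum_i\omega_i^2v_i^2-C\sum_i\omega_i\lambda_iv_i^2 .
\]
The indices $n/2\le i\le n$ show that the first term is at least $c'\varrho$. We bound the other two using $\omega_iv_i\le\varrho$ and \eqref{eq:tail}. For every $x\ge1$ the second is at most $C\varrho(x\varrho+x^{1-\alpha_-})$, so it is $o(\varrho)$. The third is at most $C\varrho\sum_i\min\{\lambda_i,\lambda_m\}=O(\varrho\,m\lambda_m)=o(\varrho)$. This proves (v).

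The proofs of (ii)--(v) used only \eqref{eq:graded} with fixed constants and the convergence of $\lambda_{\lceil xk\rceil}/\lambda_k$. Both hold for $\lambda_i=i^{-\alpha_n}$.
\end{proof}

\subsection{The Sign of the Proportional Limit}

The representation \eqref{eq:square} and the curvature argument below are due to \cite{ZN} for $\alpha>2$ and finite $\phi$. We apply the argument at the endpoint $s=0$ to settle the case $L\le0$, and we extend it to $\alpha\le2$ and to $\phi=\infty$.

\begin{lemma}[Sign of $\Psi$]\label{lem:sign}\leavevmode
\begin{itemize}
\item[\textnormal{(a)}] If $1<\alpha\le2$, then $\Psi>0$ on $(0,\phi)$, and $L>0$ when $\phi<\infty$.
\item[\textnormal{(b)}] If $\alpha>2$, and either $\phi=\infty$ or $L>0$, then $\sgn\Psi(\rho)=\sgn(\rho-\rho_c)$ for some $\rho_c\in(0,\phi)$.
\item[\textnormal{(c)}] If $\alpha>2$, $\phi<\infty$ and $L\le0$, then $\Psi<0$ on $(0,\phi)$.
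\end{itemize}
\end{lemma}

\begin{proof}
If $\phi=\infty$ and $\alpha\le2$, the bracket in the definition of $\Psi$ is $2\bar u_\rho-\alpha\bar u_\rho^2>0$. We exclude this case from now on.

\medskip\noindent\textbf{Step 1: Reduction to a quotient.}
Put $\theta=1/\alpha$. For finite $\phi$, let $\Omega=(0,1)$ and $s=s_\rho\phi^\alpha$. For $\phi=\infty$, let $\Omega=(0,\infty)$, $s=s_\rho$ and $s_T=s_1$. In both cases $s$ decreases from $\infty$ to $0$ as $\rho$ increases. Define
\[
F(s)=\theta\int_\Omega\frac{y^{\theta-1}\,dy}{1+sy},\qquad
B(s)=\theta\int_\Omega\frac{y^\theta\,dy}{(1+s_Ty)^2(1+sy)},\qquad R=\frac B{F^2}.
\]
Substitute $y=(x/\phi)^\alpha$, or $y=x^\alpha$ if $\phi=\infty$. This shows that $\rho/\int\bar a_\rho\bar u_\rho=-F/(sF')$, and that $\Psi(\rho)$ is a positive multiple of
\[
2B-\frac{FB'}{F'}=\frac{F^3}{|F'|}R'(s).
\]
For finite $\phi$, $R$ is smooth at $s=0$ and $R'(0)=L/(\alpha+1)$.

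\medskip\noindent\textbf{Step 2: The square of $F$.}
We claim that
\begin{equation}\label{eq:square}
F(s)^2=2\theta^2\int_\Omega\frac{y^\theta\psi(y)}{1+sy}\,dy,\qquad
\psi(y)=\pi\cot(\pi\theta)\,y^{\theta-1}+\mathbf 1_{\{\phi<\infty\}}\sum_{l\ge0}\frac{y^l}{l+1-\theta}.
\end{equation}
For $\phi=\infty$ this follows from $\int_0^\infty y^{b-1}(1+sy)^{-1}dy=\pi s^{-b}/\sin(\pi b)$ with $b=\theta$ and $b=2\theta<1$. For finite $\phi$, use partial fractions and $\pi\cot(\pi\theta)=\sum_{l\ge0}(\frac1{l+\theta}-\frac1{l+1-\theta})$ to get
\[
\int_0^1y^{j+\theta}\psi(y)\,dy=\frac1{j+2\theta}\sum_{l=0}^j\frac1{l+\theta}
=\frac12\sum_{l=0}^j\frac1{(l+\theta)(j-l+\theta)} .
\]
Since $F(s)=\theta\sum_j(-s)^j/(j+\theta)$ for $|s|<1$, the two sides of \eqref{eq:square} have the same Taylor series. Both are analytic on $(-1,\infty)$, which proves the claim.

\medskip\noindent\textbf{Step 3: Counting sign changes.}
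Fix $s_0>0$, allowing also $s_0=0$ when $\phi<\infty$. Let $c=R(s_0)>0$, and let $v(y)=y/(1+s_0y)$, which is bounded and increasing on $\Omega$. Define a finite signed measure on $\Omega$ by
\[
d\mathfrak m=\frac{\theta y^\theta}{1+s_0y}\,f(y)\,dy,\qquad f(y)=(1+s_Ty)^{-2}-2c\theta\psi(y).
\]
Evaluate $B-cF^2=F^2(R-c)$ and its first two derivatives at $s_0$, using \eqref{eq:square}. This gives
\[
\int d\mathfrak m=0,\qquad F^2R'(s_0)=-\int v\,d\mathfrak m,\qquad
F^2R''(s_0)=2\int v^2\,d\mathfrak m\ \text{ if }R'(s_0)=0 .
\]

Suppose $\alpha\le2$. Then $\cot(\pi\theta)\le0$, so $\psi$ is increasing and $f$ is strictly decreasing. Since $\mathfrak m$ has total mass zero, $f$ vanishes at some $y_1\in\Omega$. Thus $\int v\,d\mathfrak m=\int(v-v(y_1))\,d\mathfrak m<0$. Hence $R'>0$ on $[0,\infty)$, which proves (a).

Suppose $\alpha>2$. Then $(1+s_Ty)^2\psi(y)$ is a positive combination of powers of $y$. It is strictly convex in $\log y$ and diverges at both ends of $\Omega$. Since $\mathfrak m$ has total mass zero, $f$ is positive on some interval $(y_1,y_2)$ and negative outside its closure. If $R'(s_0)=0$, it follows that
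\[
\int v^2\,d\mathfrak m=\int\bigl(v-v(y_1)\bigr)\bigl(v-v(y_2)\bigr)\,d\mathfrak m<0 .
\]
So $R''<0$ at every zero of $R'$. Consequently $R'(s_0)\le0$ implies $R'<0$ on $(s_0,\infty)$, because at the first later zero we would have $R''\ge0$. Taking $s_0=0$ proves (c).

For (b), note that $B(s)=O(1/s)$ and $F(s)\asymp s^{-\theta}$ as $s\to\infty$. Since $2\theta<1$, $R(s)\to0$, so $R'$ is negative somewhere. It is also positive somewhere: for finite $\phi$ because $R'(0)>0$, and for $\phi=\infty$ because $B(0)<\infty$ and $F(0+)=\infty$ give $R(0+)=0$. Thus $R'$ has exactly one zero, and it changes from positive to negative there.
\end{proof}

\begin{lemma}[The critical aspect ratio]\label{lem:phic}
For $\alpha>1+\sqrt2$, equation \eqref{eq:phic} has exactly one solution $\phi>1$, and it is less than $2$. For all $\alpha>1$ and $1<\phi<\infty$, $\sgn L=\sgn(\phi-\phi_c(\alpha))$.
\end{lemma}

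\begin{proof}
The parameter $s_T$ increases continuously from $0$ to $\infty$ with $\phi$. With $y=x^\alpha$ and $y_0=2/(\alpha+1)$,
\[
(1+s_Ty_0)^2L=(\alpha+1)\int_0^1y(y_0-y)\Bigl(\frac{1+s_Ty_0}{1+s_Ty}\Bigr)^2dx .
\]
The integrand is strictly increasing in $s_T$ for $y\notin\{0,y_0\}$. At $s_T=0$,
\[
L=\frac{1+2\alpha-\alpha^2}{(\alpha+1)(2\alpha+1)}.
\]
Hence $L>0$ for all $\phi>1$ if $\alpha\le1+\sqrt2$. For larger $\alpha$, $L$ is negative near $\phi=1$ and has at most one zero.

Let $a=(1+s_Tx^\alpha)^{-1}$ and $u=1-a$. Integration by parts gives $\int_0^1au=\frac1\alpha(\frac1\phi-\frac1{1+s_T})$. Also $\int_0^1u^2=1-\frac1\phi-\int_0^1au$ and $s_T^2L=2s_T\int_0^1au-(\alpha+1)\int_0^1u^2$. Thus $\alpha\phi s_T^2L$ is the left side of \eqref{eq:phic} minus the right side.

It remains to show that $L>0$ at $\phi=2$ for $\alpha\ge2$. For $0<x<1$ we have $(1-x)^\alpha(1+x)^\alpha\le1$, and so
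$\frac1{1+(1-x)^\alpha}+\frac1{1+(1+x)^\alpha}\ge1$.
Hence $\int_0^2(1+x^\alpha)^{-1}dx\ge1$, which means that $s_T\ge2^\alpha$ at $\phi=2$. Then
\[
2\alpha s_T^2L=2s_T-\alpha^2-3-\frac{2(\alpha-1)}{1+s_T}>2^{\alpha+1}-\alpha^2-4\ge0 .
\]
The last expression vanishes at $\alpha=2$, has positive derivative there, and is convex on $[2,\infty)$.
\end{proof}

\subsection{Proofs of the Phase Diagrams}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two limits of the gain are Proposition~\ref{prop:limits}(i) and (iii). Choose $p=p(m)$ growing so fast that $p/m\to\infty$, $\cV_{m,p}-\cV_m\to0$ and $\cB_{m,p}-\cB_m\to0$. Since $\cV_{m,p}\to\alpha-1$ and $\cB_{m,p}\to0$, we get $\cG_m\to(2-\alpha)V$.

Suppose one of the sign statements fails for infinitely many $n$, at sample sizes $m_n$. Pass to a subsequence on which either $m_n$ is constant, or $m_n\to\infty$ and $m_n/n$ converges in $[0,\phi]$. One of the five cases of Proposition~\ref{prop:limits} then applies. The eventual sign is given by the choice of $M$ in case (i), by $2-\alpha$ in case (ii), and by Lemmas~\ref{lem:sign} and~\ref{lem:phic} in cases (iii) and (iv). It is positive in case (v). In each case it is the asserted sign, a contradiction.
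\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Take
\[
\lambda_i=\exp\Bigl(-\int_0^{\log i}\bigl(2+\tfrac12\cos\sqrt v\bigr)\,dv\Bigr),\qquad m_j=\lceil \mathrm e^{\pi^2j^2}\rceil .
\]
Condition \eqref{eq:graded} holds with the stated constants. The ratio $\lambda_{\lceil xm_j\rceil}/\lambda_{m_j}$ tends to $x^{-5/2}$ along even $j$ and to $x^{-3/2}$ along odd $j$. Let $j\to\infty$ with $m_j\le\sqrt n$. The Riemann-sum argument of Proposition~\ref{prop:limits} gives $\cV_{m_j,p}=1+\frac12(-1)^j+o(1)$. Since $\cV_{n,p}\asymp1$, equation \eqref{eq:sparse} shows that $\WG(m_j)$ eventually has sign $(-1)^{j+1}$.

This holds along every such sequence. So there is $j_0$ such that, for large $n$, the signs alternate over all $j\ge j_0$ with $m_j\le\sqrt n$. The number of these $j$ is of order $\sqrt{\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For fixed $k=m$ and $p\to\infty$, monotone and dominated convergence give $\lambda_m/z\to\tau_m$ and $\nu\to\gamma_m/(1-\gamma_m)$. Choose $p=p(m)$ so large that $\varpi$, the errors in these two limits, and the errors in the limits $\cV_{m,p}\to\cV_m$ and $\cB_{m,p}\to\cB_m$ are all $o(m^{-\alpha})$. Lemmas~\ref{lem:second} and~\ref{lem:power} give
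\begin{align}
\cV_m&=\frac{\gamma_m}{1-\gamma_m}+\frac{(\alpha-1)^2}{2m}+o(1/m)
=\alpha-1+\frac{\alpha^2-3\alpha+1}{2m}+o(1/m),\label{eq:Vm}\\
\cB_m&=m\tau_m+O(m^{-\alpha})=c_\alpha m^{1-\alpha}\Bigl(1-\frac1{2m}+o(1/m)\Bigr).\label{eq:Bm}
\end{align}
The first equality in each line proves (a).

Let $R_m=(1-\cV_m)/\cB_m$. This does not depend on $V$, and $\sgn\cG_m=\sgn(R_m-1/V)$. For $1<\alpha<2$, equations \eqref{eq:Vm} and \eqref{eq:Bm} give
\[
R_m=\frac{2-\alpha}{c_\alpha}\,(m+\Delta+e_m)^{\alpha-1},\qquad
\Delta=\frac{1+2\alpha-\alpha^2}{2(\alpha-1)(2-\alpha)},\qquad e_m\to0 .
\]
Choose $m_0$ so that this holds with $|e_m|<\frac12$ for $m\ge m_0$. The piecewise linear interpolation of $m\mapsto m+\Delta+e_m$ is then strictly increasing on $[m_0,\infty)$. If $1/V>\max_{m\le m_0}R_m$, let $m_*$ be the point at which it equals $[c_\alpha/((2-\alpha)V)]^{1/(\alpha-1)}$. This point has the properties stated in (b).

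For $\alpha>2$, $R_m<0$ for all large $m$. For $\alpha=2$, $R_m\to2/\pi^2$. In both cases $\sup_mR_m<\infty$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
We have $\kappa>1-8/\pi^2>0$. Let $\alpha_n=2+\delta/\sqrt n$, $m\to\infty$ and $m/n\to0$. Put $e=1/m+m/n$, so that $e\ge2/\sqrt n$. As $x\downarrow0$,
\[
|x^{\alpha_n-1}-x|\le|\alpha_n-2|\,x^{1/2}|\log x|=o(e).
\]
Apply this to $x=m/p$ and $x=1/m$. Since $c_2=\pi^2/4$, Lemma~\ref{lem:power} and \eqref{eq:signal} give
\begin{equation}\label{eq:crit1}
1-\cV_{m,p}=-\frac\delta{\sqrt n}+\frac1{2m}-\frac{8m}{\pi^2\phi n}+o(e),\qquad
\cS(m)=\frac{\pi^2}{4m}+o(e).
\end{equation}

Let $a_i,u_i,D$ refer to the student. We have $2u_i-(1+\cV_{m,p})u_i^2=(1-\cV_{m,p})u_i^2+2a_iu_i$, and $1-\cV_{m,p}\to0$. Thus \eqref{eq:r} gives, uniformly in $i$,
\begin{equation}\label{eq:crit2}
r_i^{(m)}=1-\cV_{m,p}+2a_iu_i+o(a_i).
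\end{equation}
By Lemma~\ref{lem:first}, $w_i^{(n)}=O(1/n)$ for all $i$, and $nw_i^{(n)}\to1/(1-\gamma_T)$ uniformly for $i\le\sqrt{mn}$. By \eqref{eq:tail}, $\sum_{i>\sqrt{mn}}a_i=o(m)$. Since $\sum_ia_iu_i=D\sim m/2$,
\begin{equation}\label{eq:crit3}
\sigma^2\sum_iw_i^{(n)}\bigl(2a_iu_i+o(a_i)\bigr)=\frac{\sigma^2m}{(1-\gamma_T)n}+o(e)=\frac V{\gamma_T}\frac mn+o(e).
\end{equation}
Substitute \eqref{eq:crit1}--\eqref{eq:crit3} in \eqref{eq:exact} and use $\sigma^2\cV_{n,p}\to V$. The result is
\[
\WG(m)=V\Bigl(\kappa\frac mn-\frac\delta{\sqrt n}+\frac1{2m}\Bigr)-\frac{\pi^2}{4m}+o(e),
\]
which is \eqref{eq:window}.

Suppose the sign statement fails for some $\epsilon$. Then it fails along a sequence with $n\to\infty$, $m\to\infty$ and $m/n\to\rho\in[0,\phi]$. At distance at least $\epsilon$ from its real zeros, $|\Pi(x)|\ge c(1+x^2)$. So $\rho=0$ contradicts \eqref{eq:window}. If $\rho>0$, then $\Pi(m/\sqrt n)>0$ for large $n$. The gain is also positive for large $n$, by Proposition~\ref{prop:limits}(iii)--(v) and Lemma~\ref{lem:sign}(a). This is again a contradiction.
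\end{proof}

\end{document}
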